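# MSVR: Variance Reduction under Relative Smoothness at a Gradient Cost Logarithmic in the Condition Number of the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how many component gradients are needed to minimize an average of $n$ convex losses that are smooth only relative to a known convex kernel $h$. Let $\kappa$ be the relative condition number of the problem, $G$ the condition number of $h$, and $\varepsilon$ the relative accuracy. The existing bound for Bregman variance reduction is $O((n+\kappa G)\log(1/\varepsilon))$. We propose a multiscale variance-reduced method, MSVR, that needs $O((n+\kappa\log G)\log(1/\varepsilon))$ gradients, and $O(n\log(1/\varepsilon)+\varepsilon^{-1}\log G)$ without strong convexity. Its mirror steps use a sum of dilated copies of $h$. They are assumed solvable, and their cost is not counted. We also prove that the logarithm is necessary for ill-conditioned kernels. Let $T_\varepsilon=1/\varepsilon$ in the convex case, with $\varepsilon$ small, and let $T_\varepsilon=\kappa\ln(1/\varepsilon)$ in the strongly convex case, with $\kappa$ large and $\varepsilon\le\kappa^{-3}$. If $G\ge T_\varepsilon^4$, every randomized algorithm needs $\Omega(n+T_\varepsilon\min\{n,\log G\})$ gradients on some instance with general convex losses and dimension polynomial in $G$. In this range, the complexity is thereby determined up to a factor $\log(1/\varepsilon)$ on the additive term $n$. In particular, when $G$ and the dimension are unrestricted, no stochastic method improves on the worst-case order of the full-gradient method.

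**Keywords:** stochastic optimization; empirical risk minimization; variance reduction; relative smoothness; Bregman divergence; oracle complexity

## 1. Introduction

We study regularized empirical risk minimization (RERM) in the form

$$\min_{w}\Big\{P(w)=f(w)+g(w)\Big\},\qquad f(w)=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

where the $f_i$ are convex and differentiable and $g$ is a known convex function. Curvature is measured against a known convex function $h$, called the kernel. We require $L_ih-f_i$ to be convex for some constant $L_i$, a property known as relative smoothness. Four examples are:

1. Euclidean RERM, with $f_i(w)=\phi_i(a_i^Tw)+\frac\lambda2\|w\|^2$ for smooth $\phi_i$, and $h(w)=\frac12\|w\|^2$.
2. Logarithmic loss, as in Poisson inverse problems and portfolio selection, with $f_i(w)=-\ln(a_i^Tw)$, $a_i\ge0$, and $h(w)=-\sum_j\ln w_j$.
3. Quartic regression, with $f_i(w)=(a_i^Tw-y_i)^4$ and $h(w)=\|w\|^4+\|w\|^2$.
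4. A general regularizer, with $f_i=\phi_i+\lambda h$, where a multiple of $h$ dominates the curvature of each loss $\phi_i$.

In the first example, variance reduction makes the sample size $n$ and the condition number $\kappa$ add instead of multiply. The ASPDC method of Liang et al. [1] is a simple instance. It replaces one dual coordinate by its best response and recovers $w$ through the conjugate of the regularizer. When $n$ is at least about $4\kappa$, it needs $O(n\log(n/\varepsilon))$ iterations.

No norm appears in this iteration, yet the proof in [1] covers only the squared Euclidean regularizer, and general regularizers are left as future work. Relative smoothness is the natural norm-free hypothesis for such an extension. We show that the additive complexity survives up to a factor logarithmic in the conditioning of the kernel. For general convex losses and sufficiently ill-conditioned kernels, we show that no algorithm avoids this factor, except by paying the factor $n$ of the full-gradient method.

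**Paper Organization.** Section 2 reviews earlier work and summarizes the results. Section 3 gives the assumptions and introduces the multiscale kernel. Section 4 presents MSVR and its linear rate. Section 5 treats problems without strong convexity and kernels with infinite condition number. Section 6 proves the lower bound, and Section 7 concludes. The lemmas are proved in Appendix A.

## 2. Related Work

In Euclidean geometry, SDCA [2], SVRG [3] and SAGA [4] need $O((n+\kappa)\log(1/\varepsilon))$ component gradients. Accelerated methods [5–7] replace $\kappa$ by $\sqrt{n\kappa}$, which is optimal up to logarithmic factors [8]. The analysis in [5] allows other regularizers, provided that smoothness and strong convexity are measured in one fixed norm.

Relative smoothness was developed in [9–11]. The full-gradient Bregman method needs $O(1/\varepsilon)$ iterations, or $O(\kappa\log(1/\varepsilon))$ under relative strong convexity. Dragomir, Taylor, d'Aspremont and Bolte [12] proved that the $1/\varepsilon$ rate is optimal for a single function within a class of Bregman first-order methods. Their result does not address the dependence on $n$. Hanzely, Richtárik and Xiao [13] obtained acceleration under a triangle-scaling condition on the kernel.

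Stochastic methods in this setting were studied by Hanzely and Richtárik [14]. The closest work to ours is by Dragomir, Even and Hendrikx [15], who analyzed Bregman SAGA under an additional gain function. For a kernel with condition number $G$, their gain is at most $G$, and their global bound is $O((n+\kappa G)\log(1/\varepsilon))$. Their rate improves near the solution under further regularity. Latafat et al. [16] studied Bregman Finito/MISO, and Zhang [17] used a kernel conditioning assumption for nonconvex variance reduction.

These results leave a basic question: *is variance reduction possible under relative smoothness alone, and if not, how much does the kernel cost?* Our answer has three parts, which Table 1 compares with earlier bounds.

- **A logarithmic upper bound.** MSVR replaces $G$ by $\log G$. It allows a composite term, and strong convexity is needed only for the average $f$. Unlike Bregman SAGA, it takes mirror steps with a modified kernel.
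- **Kernels with infinite condition number.** The analysis needs only a one-dimensional scaling condition. It therefore gives global rates for polynomial and self-concordant kernels.
- **A lower bound for all randomized algorithms.** When $G$ is at least the fourth power of the full-gradient iteration count, the factor $\min\{n,\log G\}$ is necessary in the range stated in Theorem 3. The hard problems are unconstrained, and their kernel is fully known to the algorithm. Their losses are general convex functions rather than functions of a single linear predictor.

**Table 1.** Component gradients in the relatively strongly convex case.

| Method | Gradients |
|---|---|
| Full gradient [10,11] | $O(n\kappa\log(1/\varepsilon))$ |
| Bregman SAGA [15] | $O((n+\kappa G)\log(1/\varepsilon))$ |
| MSVR (Theorem 1) | $O((n+\kappa\log G)\log(1/\varepsilon))$ |
| Any algorithm, in the range of Theorem 3 | $\Omega(n+\kappa\min\{n,\log G\}\log(1/\varepsilon))$ |

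Several ingredients come from earlier work. The snapshot estimator is that of SVRG [3], and averaging with the snapshot recalls Katyusha [7]. The three-point identity is due to Chen and Teboulle [18]. The lower bound uses secret sharing by linear codes [19] and the sequential nature of pointer chasing in a random table, as in [20].

## 3. Assumptions and Preliminary

Let $\Omega\subseteq\mathbb R^d$ be open and convex. The kernel $h$ is convex and twice continuously differentiable on $\Omega$, and $g$ is closed and convex. Problem (1) is posed on $Q=\Omega\cap\operatorname{dom}g$ and is assumed to have a minimizer $w^*\in Q$. For a differentiable function $\phi$, write

$$D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle .$$

**Assumption 1.** *Each $f_i$ is convex and differentiable on $\Omega$, and $L_ih-f_i$ is convex for some $L_i>0$. We put $L=\frac1n\sum_iL_i$.*

**Assumption 2.** *The function $f-\mu h$ is convex for some $\mu\in[0,L]$. If $\mu>0$, we put $\kappa=L/\mu$.*

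**Assumption 3.** *There is $G\ge2$ such that, for every $z\in Q$,*

$$D_h\big(z+t(w^*-z),z\big)\le G\,t^2D_h(w^*,z)\qquad(0\le t\le1).\tag{2}$$

We call $h$ *$G$-conditioned* if $B\preceq\nabla^2h\preceq GB$ on $\Omega$ for some positive definite matrix $B$. Such a kernel satisfies Assumption 3, which is a weak form of the scaling condition in [13].

Given a starting point $w^0\in Q$, let $R=D_h(w^*,w^0)$. For $0<\varepsilon\le\frac12$, an *$\varepsilon$-solution* is a point $w$ with $P(w)-P(w^*)\le\varepsilon LR$.

We count evaluations of the $\nabla f_i$. Computations involving only $h$ and $g$ are not counted. As is customary, we assume that the mirror steps below attain their minima in $Q$. This holds, for example, if $\Omega=\mathbb R^d$ and $h$ is strongly convex, or if $Q$ is bounded and $h$ tends to infinity at the boundary of $\Omega$.

We use two standard facts [18]. The first is the identity

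$$\langle\nabla\phi(a)-\nabla\phi(b),b-c\rangle=D_\phi(c,a)-D_\phi(c,b)-D_\phi(b,a).\tag{3}$$

For the second, let $\psi$ be convex, let $H$ be convex and differentiable, and let $w^+$ minimize $\psi+LD_H(\cdot,w)$ over $Q$. Then

$$\psi(w^+)-\psi(u)\le L\big[D_H(u,w)-D_H(u,w^+)-D_H(w^+,w)\big]\qquad(u\in Q).\tag{4}$$

In particular, the full-gradient step

$$w^+\in\arg\min_{x\in Q}\{\langle\nabla f(w),x\rangle+g(x)+LD_h(x,w)\}\tag{5}$$

satisfies

$$P(w^+)-P(u)+LD_h(u,w^+)\le(L-\mu)D_h(u,w)\qquad(u\in Q).\tag{6}$$

Taking $u=w$ and $u=w^*$ gives the known rates [10,11]: after $j$ such steps, the error is at most $LR\min\{1/j,(1-\mu/L)^j\}$.

We now define the main tool. Fix a snapshot $z\in\Omega$, and for any $x\in\Omega$ write $x^{[k]}=z+2^{-k}(x-z)$. The *multiscale kernel* at $z$ is

$$H_z(x)=\sum_{k=0}^\infty2^kD_h\big(x^{[k]},z\big).\tag{7}$$

The $k$-th term and its gradient are $O(2^{-k})$, locally uniformly in $x$. Hence $H_z$ is convex and differentiable on $\Omega$, with $H_z(z)=0$ and $\nabla H_z(z)=0$, and

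$$D_{H_z}(x,w)=\sum_{k=0}^\infty2^kD_h\big(x^{[k]},w^{[k]}\big).\tag{8}$$

Thus $H_z$ collects the curvature of $h$ along the segment leading back to the snapshot. It has two useful properties.

**Lemma 1.** *If (2) holds at $z$, then $H_z(w^*)\le\Lambda D_h(w^*,z)$, where $\Lambda=\lceil\log_2G\rceil+2$.*

**Lemma 2.** *Let $\phi$ be convex and differentiable on $\Omega$, with $Lh-\phi$ convex. Then, for all $z,w,x\in\Omega$,*

$$\Big\langle\nabla\phi(w)-\nabla\phi(z),\ \frac{w+z}2-x\Big\rangle\le L\,D_{H_z}(x,w).\tag{9}$$

**Proof.** See Appendices A.1 and A.2. □

Lemma 2 takes the place of the Euclidean variance bound, and it contains no factor depending on $G$. The conditioning of $h$ enters only through Lemma 1.

## 4. Multiscale Variance-Reduced Method

Algorithm 1 describes one epoch of MSVR. It differs from Bregman SVRG in two ways. The mirror step uses $H_z$, and both the snapshot gradient and $g$ receive weight $\frac12$. The halving compensates for the midpoint in (9).

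**Algorithm 1** One epoch of MSVR

1. Input: a snapshot $z\in Q$ and a length $m\ge1$.
2. Compute $\nabla f(z)$ and set $w_0=z$.
3. For $t=0,\dots,m-1$:
   - Draw $i$ with probability $L_i/(nL)$.
   - Set $\xi_t=\frac L{L_i}\big(\nabla f_i(w_t)-\nabla f_i(z)\big)$.
   - Choose $w_{t+1}\in\arg\min_{x\in Q}\big\{\langle\xi_t+\tfrac12\nabla f(z),x\rangle+\tfrac12g(x)+LD_{H_z}(x,w_t)\big\}$.
4. Output: a point $z^+$ drawn uniformly from $w_1,\dots,w_m$.

An epoch uses at most $n+2m$ component gradients. If $h$ and $g$ are separable, the mirror step splits into $d$ scalar convex problems. If $h$ is $G$-conditioned on $\mathbb R^d$, the series (7) can be replaced by a sum of $\lceil\log_2G\rceil+1$ terms (Remark A1).

We measure progress by

$$V_x(w)=\langle\nabla f(w),w-x\rangle+g(w)-g(x)=P(w)-P(x)+D_f(x,w).\tag{10}$$

**Lemma 3.** *Under Assumption 1, for all fixed $x,z\in Q$, Algorithm 1 satisfies*

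$$\mathbb E\,V_x(z^+)\le\frac12V_x(z)+\frac LmH_z(x).\tag{11}$$

**Proof.** The details are in Appendix A.3. We apply (4) with the comparison point $(x+z)/2$ and add (9). The term measuring the movement of the iterate cancels, and the remaining divergences telescope. □

The complete method obtains $z_0$ from $w^0$ by one step (5). It then obtains $z_s$ from $z_{s-1}$ by Algorithm 1.

**Theorem 1.** *Under Assumptions 1–3 with $\mu>0$, take $m=\lceil4\kappa\Lambda\rceil$. Then*

$$\mathbb E\big[P(z_s)-P(w^*)+\mu D_h(w^*,z_s)\big]\le(3/4)^sLR .$$

*Hence MSVR finds an $\varepsilon$-solution in expectation using $O\big((n+\kappa\log G)\log(1/\varepsilon)\big)$ component gradients.*

**Proof.** Write $V=V_{w^*}$. By (10),

$$P(w)-P(w^*)+\mu D_h(w^*,w)\le V(w)\le P(w)-P(w^*)+LD_h(w^*,w).\tag{12}$$

Thus (6) gives $V(z_0)\le LR$. Lemmas 1 and 3 give

$$\mathbb E[V(z_s)\mid z_{s-1}]\le\frac12V(z_{s-1})+\frac\mu4D_h(w^*,z_{s-1})\le\frac34V(z_{s-1}).\tag{13}$$

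Iterating this inequality and applying (12) proves the theorem. □

## 5. MSVR for Ill-Conditioned Problems

### 5.1. Problems without Strong Convexity

When $\mu=0$, we add a Bregman regularizer and decrease its weight geometrically. The resulting method needs neither $R$ nor $\varepsilon$ as an input.

**Algorithm 2** MSVR with decreasing regularization

1. Obtain $z_0$ from $w^0$ by (5).
2. For $s=1,2,\dots$:
   - Set $\mu_s=(4/5)^sL$ and $m_s=\lceil8\Lambda(5/4)^s\rceil$.
   - Obtain $z_s$ from $z_{s-1}$ by an epoch of length $m_s$, applied to the components $f_i+\mu_sD_h(\cdot,z_0)$ with constants $L_i+\mu_s$.

**Theorem 2.** *Under Assumptions 1 and 3, Algorithm 2 satisfies*

$$\mathbb E[P(z_s)-P(w^*)]\le8(4/5)^sLR .$$

*It finds an $\varepsilon$-solution in expectation using $O\big(n\log(1/\varepsilon)+\varepsilon^{-1}\log G\big)$ component gradients.*

**Proof.** Let $R_0=D_h(w^*,z_0)$. By (6), $R_0\le R$. Keep $V=V_{w^*}$ for the original problem, put $\mu_0=L$, and define

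$$U_s(w)=V(w)+\mu_s\big[D_h(w,z_0)+D_h(w^*,w)\big].$$

By (3), the quantity (10) for the problem of epoch $s$, with $x=w^*$, equals $U_s(w)-\mu_sR_0$. We also have $(L+\mu_s)\Lambda/m_s\le\mu_s/4$. Lemmas 1 and 3 therefore give

$$
\begin{aligned}
\mathbb E[U_s(z_s)\mid z_{s-1}]&\le\frac12U_s(z_{s-1})+\frac{\mu_sR_0}2+\frac{\mu_s}4D_h(w^*,z_{s-1})\\
&\le\frac34U_{s-1}(z_{s-1})+\frac{\mu_sR}2 .
\end{aligned}
$$

Initially, $U_0(z_0)=V(z_0)+LR_0\le2LR$. Since $\frac34\cdot\frac54\cdot8+\frac12=8$, induction yields $\mathbb E\,U_s(z_s)\le8\mu_sR$. Finally, $P-P(w^*)\le U_s$, and the first $s$ epochs use $O(ns+\Lambda(5/4)^s)$ gradients. □

### 5.2. Kernels with Infinite Condition Number

The logarithmic and quartic kernels of Section 1 are not $G$-conditioned for any finite $G$. The next corollary covers both.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold with $\mu>0$.*

*(a) If $h$ is a convex polynomial of degree $\nu\ge2$, then Assumption 3 holds with $G=\nu^4$. Thus MSVR needs $O((n+\kappa\log\nu)\log(1/\varepsilon))$ gradients.*

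*(b) Let $h$ be standard self-concordant with domain $\Omega$, let $0<\eta<1$, and choose $m$ as in Theorem 1 using any $G\ge4+4\kappa R/\eta$. Then, for each $s$, with probability at least $1-\eta$,*

$$P(z_s)-P(w^*)\le(3/4)^sLR/\eta .$$

**Proof.** Fix $z$ and put $q(t)=D_h(z+t(w^*-z),z)$. Then $q(0)=q'(0)=0$ and $0\le q\le q(1)$ on $[0,1]$.

(a) Markov's polynomial inequality [21] states that $\max|F'|\le2\nu^2\max|F|$ on $[0,1]$ whenever $\deg F\le\nu$. Apply it first to $q-q(1)/2$ and then to $q'$. This gives $|q''|\le2\nu^4q(1)$, and hence $q(t)\le\nu^4t^2q(1)$.

(b) Let $r\ge0$ satisfy $r^2=(w^*-z)^T\nabla^2h(z)(w^*-z)$. The self-concordance inequalities [22, Theorems 4.1.7 and 4.1.8] give

$$q(1)\ge r-\ln(1+r)\ge\frac{r^2}{2(1+r)},$$

and, when $tr\le\frac12$,

$$q(t)\le-tr-\ln(1-tr)\le t^2r^2 .$$

When $tr>\frac12$, convexity gives $q(t)\le tq(1)\le2rt^2q(1)$. In both cases $q(t)\le2(1+r)t^2q(1)$. The lower bound on $q(1)$ also implies $r\le2q(1)+1$. Thus (2) holds at $z$ with constant $4+4D_h(w^*,z)$.

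Let $\tau$ be the first index with $V(z_\tau)>LR/\eta$. By (12), every earlier snapshot satisfies (2) with the chosen $G$, so (13) applies to the epoch that starts there. Consequently, $Z_s=(4/3)^{s\wedge\tau}V(z_{s\wedge\tau})$ is a nonnegative supermartingale. With probability at least $1-\eta$ we have $Z_s\le LR/\eta$. This event implies both $\tau>s$ and the claimed bound. □

As an example, consider the logarithmic loss on the probability simplex, with nonzero $a_i\ge0$. Here $L_i=1$ for $h=-\sum_j\ln w_j$ [10]. Let $w^0$ be the uniform vector, which minimizes $h$ on the simplex. For $0<\alpha\le\frac12$, apply part (b) to the components $f_i+\mu h$ with $\mu=\alpha/(d\ln(1/\alpha))$.

Mixing a minimizer of $f$ with weight $\alpha$ of $w^0$ gives a point $w'$ with $f(w')\le\min f+2\alpha$ and $h(w')-h(w^0)\le d\ln(1/\alpha)$. Comparison with $w'$ shows that $R\le3d\ln(1/\alpha)$, and that error $\alpha$ in the regularized problem implies error at most $4\alpha$ in $f$. Therefore $(n+d/\alpha)\operatorname{polylog}(d/\alpha)$ component gradients suffice with probability $2/3$. For comparison, stochastic dual averaging uses $\widetilde O(d/\alpha^2)$ samples [23].

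## 6. Lower Bounds

An algorithm is given $h$, $w^0$ and the parameters of the problem class. In each query it chooses an index $i$ and any point $x\in\mathbb R^d$, and receives $f_i(x)$ and $\nabla f_i(x)$. Its choices may be adaptive and randomized, and no span condition is imposed. If there are several minimizers, $R$ refers to one with the smallest divergence from $w^0$.

**Theorem 3.** *There are absolute constants $c,\varepsilon_0,\kappa_0>0$ with the following property. Consider either of two cases:*

*(a) $\mu=0$, $\varepsilon\le\varepsilon_0$ and $T_\varepsilon=1/\varepsilon$;*

*(b) $\mu=1/\kappa$, $\kappa\ge\kappa_0$, $\varepsilon\le\kappa^{-3}$ and $T_\varepsilon=\kappa\ln(1/\varepsilon)$.*

*Let $n\ge1$ and $G\ge T_\varepsilon^4$. Consider the problems satisfying Assumptions 1 and 2 with $L_i=1$, $g=0$, $\Omega=\mathbb R^d$, $d\le G^{17}$ and a $G$-conditioned kernel. If an algorithm makes at most $q$ queries and returns an $\varepsilon$-solution with probability at least $2/3$ on each such problem, then*

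$$q\ge c\big(n+T_\varepsilon\min\{n,\log G\}\big).$$

Some lower restriction on $G$ is unavoidable. For constant $G$, Euclidean accelerated methods apply and have a square-root dependence on $\kappa$.

**Corollary 2.** *In the range of Theorem 3, the worst-case number of queries needed for success probability $2/3$ lies between*

$$\Omega\big(n+T_\varepsilon\min\{n,\log G\}\big)\quad\text{and}\quad O\big(n\log(1/\varepsilon)+T_\varepsilon\min\{n,\log G\}\big).$$

*In case (b), these bounds agree up to constants whenever $n\le\kappa\log G$. If $G$ and $d$ are unrestricted, the complexity is $\Theta(nT_\varepsilon)$ in both cases.*

**Proof.** For the upper bound, use the better of the full-gradient method and MSVR, run to expected accuracy $\varepsilon/3$. For the last claim, take $G=\max\{2^n,T_\varepsilon^4\}$ in Theorem 3. □

For instance, take $n=4\kappa$ and $\varepsilon=\kappa^{-3}$. Euclidean problems need only $O(n\log n)$ gradients in this regime, whereas a general kernel can force $\Omega(n^2\log n)$.

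### 6.1. The Hard Instances

The instances hide a path in a layered graph. The correct edge out of each node is shared as a secret among the components, and an accurate solution must locate the end of the path.

**Parameters.** In case (a), put $T=\lfloor1/(50\varepsilon)\rfloor$ and $\beta_t=1$. In case (b), put

$$T=\lfloor\kappa\ln(1/\varepsilon)/240\rfloor,\qquad\beta_t=(1-20/\kappa)^{t-1}.$$

We choose $\varepsilon_0$ and $\kappa_0\ge40$ so that $T\ge\max\{1280,320C_0\}$, where $C_0$ is an absolute constant fixed below, and so that $T\ge\kappa/10$ in case (b). Let

$$b=\max\Big\{1,\min\big\{\lfloor n/6\rfloor,\lfloor\tfrac14\log_2G\rfloor\big\}\Big\}.$$

Let $\ell\ge1$ be the least integer with $N:=2^{b\ell}\ge T$, and set $\delta=1/(16NT)$. Then

$$T\le G^{1/4},\qquad\max\{T,2^b\}\le N\le2^bT\le G^{1/2}.\tag{14}$$

**Shares.** Choose $\gamma_1,\dots,\gamma_M\in\mathbb F_2^b$ so that every nonzero vector has inner product $1$ with at least $M/4$ of them. If $b=1$, take $M=1$ and $\gamma_1=1$. Otherwise take $M=6b\le n$. A uniformly random choice then works with positive probability, by Hoeffding's inequality and $2^be^{-M/8}<1$.

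Assign each component $i$ a type $j(i)\in\{1,\dots,M\}$, as evenly as possible. Every type has at least $n/(2M)$ components. Let $\Sigma=\mathbb F_2^{\ell\times b}$, so that $|\Sigma|=N$. The $j$-th *share* of $\sigma\in\Sigma$ is $\sigma\gamma_j$. Shares have two properties:

- **(S1)** If $\sigma\ne\sigma'$, then $\sigma\gamma_{j(i)}\ne\sigma'\gamma_{j(i)}$ for at least $n/8$ indices $i$. This follows by considering a nonzero row of $\sigma-\sigma'$.
- **(S2)** If $|J|\le b/2$, then at least $\sqrt N$ symbols agree with any given symbol on all shares in $J$. This holds because these shares impose at most $\ell b/2$ linear conditions.

**Graph.** There are layers $0,\dots,T$, each a copy of $\Sigma^{32}$. For a node $v=(c_1,\dots,c_{32})$ in layer $t-1$ and $a\in\Sigma$, the edge $(v,a)$ leads to $(c_2,\dots,c_{32},a)$ in layer $t$. These edges form the set $E_t$. Fix a source $v_0$ in layer $0$.

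The variable $x$ assigns a real flow, of either sign, to every edge. It ranges over the affine space $\mathcal A$ on which the net outflow is $1$ at $v_0$ and $0$ at every other node outside layer $T$. We identify $\mathcal A$ with $\mathbb R^d$ by a fixed affine bijection. By (14), $d\le TN^{33}\le G^{17}$. Write $x^{(t)}$ for the restriction of $x$ to $E_t$.

Every node $v$ outside layer $T$ receives an independent uniform secret $\sigma_v\in\Sigma$. The edge $(v,\sigma_v)$ is *correct*, and the other edges leaving $v$ are *wrong*. Following correct edges from $v_0$ gives the hidden path $v_0,\dots,v_T$, with edges $e_1,\dots,e_T$.

**Functions.** Let $\theta$ vanish on $(-\infty,1]$, and let $\theta''$ be the symmetric tent function of height $2$ supported on $[1,2]$. Put $\rho(s)=\delta\theta(s/\delta)$. Then $\rho$ vanishes for $s\le\delta$, has slope $1$ for $s\ge2\delta$, and satisfies

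$$0\le\rho''\le2/\delta,\qquad\max\{s-2\delta,0\}\le\rho(s)\le\max\{s,0\}.$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[5,\infty)$. For $y\in\mathbb R^{E_t}$, define

$$u_{j,t}(y)=\sum_{e=(v,a)\in E_t}\Big[\mathbf 1\{a\gamma_j\ne\sigma_v\gamma_j\}\rho(y_e)+\rho(-y_e)\Big],\qquad\Psi(y)=T\theta\Big(\frac{\|y\|^2}{2T}\Big).$$

We have $\|\nabla^2u_{j,t}\|\le2/\delta$, $\|\nabla u_{j,t}\|\le2\|y\|/\delta$ and $0\le u_{j,t}\le\|y\|^2/\delta$. By the product rule, the Hessian of $\chi(\|y\|^2/T)u_{j,t}(y)$ has operator norm at most $K=C_0/\delta$, where $C_0\ge2$ depends only on $\chi$. Set

$$
\begin{aligned}
\phi_{j,t}(y)&=\chi(\|y\|^2/T)\,u_{j,t}(y)+K\Psi(y),\\
h_t(y)&=\sum_{e\in E_t}[\rho(y_e)+\rho(-y_e)]+\tfrac12\|y\|^2+2K\Psi(y).
\end{aligned}
$$

The instance is

$$h(x)=\sum_{t=1}^T\beta_th_t(x^{(t)}),\qquad f_i(x)=(1-\mu)\sum_{t=1}^T\beta_t\phi_{j(i),t}(x^{(t)})+\mu h(x).\tag{15}$$

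The starting point $w^0$ is the minimizer of $h$ on $\mathcal A$. Neither $h$ nor $w^0$ depends on the secrets.

### 6.2. Analysis

We say that a point $x$ *reads* a node $v$ of layer $t-1$ if $\|x^{(t)}\|^2\le5T$ and $x_{(v,a)}\ge\delta$ for some $a\in\Sigma$.

**Lemma 4.** *The instance (15) satisfies Assumptions 1 and 2 with $L_i=1$, and $h$ is $G$-conditioned. Every point reads at most $N^7$ nodes. The answer to a query $(i,x)$ depends on the secrets only through the $j(i)$-th shares at the nodes read by $x$.*

**Lemma 5.** *Every $\varepsilon$-solution of (15) reads $v_{T-1}$.*

**Lemma 6.** *If a deterministic algorithm makes fewer than $bT/128$ queries, then its output reads $v_{T-1}$ with probability at most $1/N$ over the secrets.*

**Proof.** See Appendices A.4–A.6. □

**Proof of Theorem 3.** Fix the algorithm's random seed so that it succeeds with probability at least $2/3$ over the secrets. Lemmas 4–6 give

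$$q\ge bT/128=\Omega\big(T_\varepsilon\min\{n,\log G\}\big).$$

For the additive term, take $d=1$, $h(x)=x^2/2$, $w^0=0$ and

$$f_i(x)=x^2/2-\mathbf 1\{i=i^*\}\,n\zeta x,$$

where $i^*\in\{1,\dots,n\}$ and $\zeta\in\{-1,1\}$ are independent and uniform. An $\varepsilon$-solution must have the sign $\zeta$. The algorithm queries $i^*$ with probability at most $q/n$, and otherwise its output is independent of $\zeta$. Its success probability is therefore at most $\frac12+\frac q{2n}$, which forces $q\ge n/3$. Averaging the two lower bounds proves the theorem. □

## 7. Conclusions and Future Work

Under relative smoothness, the multiscale kernel reduces the cost of variance reduction from a factor $G$ to a factor $\log G$. In the range of Theorem 3, the better of MSVR and the full-gradient method is optimal, apart from a logarithmic factor on the additive term $n$. For general convex losses, guarantees of the kind proved for ASPDC therefore cannot extend to arbitrary regularizers under relative smoothness alone.

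Three questions remain open. The first is whether the same upper bound is attainable using mirror steps for $h$ itself. The second is whether losses of the form $\phi_i(a_i^Tw)$, which our lower bound does not cover, permit a bound independent of $G$. The third is the exact complexity for $G<T_\varepsilon^4$, where acceleration also plays a role.

## Appendix A

### Appendix A.1. Proof of Lemma 1

Convexity of $D_h(\cdot,z)$ and (2) give

$$2^kD_h\big(z+2^{-k}(w^*-z),z\big)\le\min\{1,G2^{-k}\}\,D_h(w^*,z).$$

The factors with $k<\lceil\log_2G\rceil$ sum to at most $\lceil\log_2G\rceil$. The remaining factors sum to at most $2$. □

### Appendix A.2. Proof of Lemma 2

Apply (3) with $a=w^{[k]}$, $b=w^{[k+1]}$ and $c=x^{[k]}$. For these points,

$$b-c=2^{-k}\Big(\frac{w+z}2-x\Big).$$

Since $0\le D_\phi\le LD_h$, we obtain

$$\Big\langle\nabla\phi(w^{[k]})-\nabla\phi(w^{[k+1]}),\frac{w+z}2-x\Big\rangle\le L\,2^kD_h\big(x^{[k]},w^{[k]}\big).\tag{A1}$$

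Sum over $k\ge0$. The left side telescopes, and $\nabla\phi(w^{[k]})\to\nabla\phi(z)$ because a differentiable convex function has a continuous gradient. By (8), the right side sums to $LD_{H_z}(x,w)$. □

**Remark A1.** Suppose that $B\preceq\nabla^2h\preceq GB$ on $\Omega=\mathbb R^d$. Put $k_0=\lceil\log_2G\rceil$ and $v=\nabla\phi(w^{[k_0]})-\nabla\phi(z)$. Co-coercivity gives

$$\|v\|_{B^{-1}}^2\le GL2^{-k_0}\langle v,w-z\rangle\le L\langle v,w-z\rangle .$$

Therefore

$$\Big\langle v,\frac{w+z}2-x\Big\rangle\le\langle v,w-x\rangle-\frac{\|v\|_{B^{-1}}^2}{2L}\le\frac L2\|w-x\|_B^2\le LD_h(x,w).$$

Adding (A1) for $k<k_0$ proves Lemma 2 for the finite kernel $D_h(x,z)+\sum_{k<k_0}2^kD_h(x^{[k]},z)$. Lemmas 1 and 3 hold for this kernel with the same proofs.

### Appendix A.3. Proof of Lemma 3

Write $\Delta=D_{H_z}$ and $u=(x+z)/2$, and define

$$r(y)=\langle\nabla f(z),y-z\rangle+g(y)-g(z).$$

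By (4),

$$\langle\xi_t,w_{t+1}-u\rangle+\tfrac12[r(w_{t+1})-r(u)]\le L\big[\Delta(u,w_t)-\Delta(u,w_{t+1})-\Delta(w_{t+1},w_t)\big].$$

Lemma 2, applied to $\phi=(L/L_i)f_i$, gives

$$\Big\langle\xi_t,\frac{w_t+z}2-w_{t+1}\Big\rangle\le L\Delta(w_{t+1},w_t).$$

Add these inequalities and multiply by $2$. For $0\le t<m$, this gives

$$\langle\xi_t,w_t-x\rangle+r(w_{t+1})-r(u)\le2L\big[\Delta(u,w_t)-\Delta(u,w_{t+1})\big].\tag{A2}$$

Lemma 2, applied to $f$ at the points $w_m$ and $u$, also gives

$$\langle\nabla f(w_m)-\nabla f(z),w_m-x\rangle\le2L\Delta(u,w_m).\tag{A3}$$

We have $\xi_0=0$, and the conditional mean of $\xi_t$ given the past is $\nabla f(w_t)-\nabla f(z)$. Sum (A2) over $t$, add (A3), and take expectations:

$$\sum_{t=1}^m\mathbb E\big[\langle\nabla f(w_t)-\nabla f(z),w_t-x\rangle+r(w_t)-r(u)\big]\le2LH_z(u).\tag{A4}$$

The expression in brackets equals $V_x(w_t)+r(x)-r(u)$. Both $r$ and $H_z$ are convex and vanish at $z$, so

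$$r(x)-r(u)\ge\tfrac12r(x)=-\tfrac12V_x(z),\qquad2H_z(u)\le H_z(x).$$

Substituting these bounds into (A4) and dividing by $m$ proves (11). □

### Appendix A.4. Proof of Lemma 4

The function $\Psi$ vanishes for $\|y\|^2\le2T$ and satisfies $0\preceq\nabla^2\Psi\preceq9I$. For $\|y\|^2\ge4T$, we have $\nabla^2\Psi=I$ and $\Psi\ge T/2$.

If $\|y\|^2<4T$, the cutoff equals $1$ near $y$, and $0\preceq\nabla^2\phi_{j,t}\preceq\nabla^2h_t$ holds term by term. If $\|y\|^2\ge4T$, the choice of $K$ gives

$$0\preceq\nabla^2\phi_{j,t}\preceq2KI\preceq\nabla^2h_t .$$

Hence $f_i-\mu h$ and $h-f_i$ are convex.

Moreover, $I\preceq\nabla^2h_t\preceq20KI$. By (14) and $G^{1/4}\ge T\ge320C_0$,

$$20K=320C_0NT\le320C_0G^{3/4}\le G .$$

So $h$ is $G$-conditioned with respect to the quadratic form $\sum_t\beta_t\|x^{(t)}\|^2$. All of these properties are preserved by restriction to $\mathcal A$.

A point reads at most $5T/\delta^2$ nodes in each layer. It therefore reads at most $1280N^2T^4\le N^7$ nodes in total. If $x$ does not read $v$, then either the relevant cutoff or all the terms $\rho(x_{(v,a)})$ vanish in a neighborhood of $x$. In that case $\sigma_v$ does not affect the answer. Finally, $f_i$ involves only shares of type $j(i)$. □

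### Appendix A.5. Proof of Lemma 5

Let $x^\sigma\in\mathcal A$ be the indicator vector of the hidden path. Every $\phi_{j,t}$ is nonnegative and vanishes at the corresponding block of $x^\sigma$. Also, $h(x^\sigma)\le\frac32\sum_t\beta_t$. Since $w^0$ minimizes the nonnegative function $h$ on $\mathcal A$, we have $D_h(x,w^0)\le h(x)$ on $\mathcal A$.

If $\mu=0$, then $x^\sigma$ minimizes $P$. If $\mu>0$, then $\mu h(w^*)\le P(w^*)\le P(x^\sigma)=\mu h(x^\sigma)$. In either case,

$$R\le\tfrac32\sum_t\beta_t.\tag{A5}$$

Let $\mathcal I$ be the set of non-path edges entering $v_1,\dots,v_{T-1}$. Let $\mathcal O$ be the set of wrong edges leaving $v_0,\dots,v_{T-1}$. Conservation of flow along the path and the choice of $\delta$ give

$$x_{e_T}=1+\sum_{e\in\mathcal I}x_e-\sum_{e\in\mathcal O}x_e,\qquad2\delta\big(|\mathcal I|+|\mathcal O|\big)\le\frac14 .\tag{A6}$$

**Case (a).** By (A5), an $\varepsilon$-solution $x$ has $P(x)\le\frac32\varepsilon T<\frac1{32}$. The terms $K\Psi$ then force $\|x^{(t)}\|^2<4T$ for every $t$, so all cutoffs equal $1$. By (S1) and (A6),

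$$P(x)\ge\frac18\Big[\sum_{e\in\mathcal I}\rho(-x_e)+\sum_{e\in\mathcal O}\rho(x_e)\Big]\ge\frac18\Big(\frac34-x_{e_T}\Big).$$

Thus $x_{e_T}>\frac12$, and $x$ reads $v_{T-1}$.

**Case (b).** We first locate the minimizer. Replacing $\chi$ by $1$ and $\Psi$ by $0$ gives the separable, strongly convex objective $P^\circ(x)=\sum_ep_e(x_e)$, where

$$p_e(s)=\beta_t\big[\omega_e\rho(s)+\rho(-s)+\mu s^2/2\big]\qquad(e\in E_t).$$

Here $\omega_e=\mu$ on correct edges, and $\omega_e\ge\frac18$ on wrong edges by (S1).

Let $x^\circ$ minimize $P^\circ$ on $\mathcal A$. The Lagrange conditions provide node potentials $\pi$, equal to zero on layer $T$, such that

$$p_e'(x_e^\circ)=\pi(\operatorname{tail}e)-\pi(\operatorname{head}e).$$

Since $p_e'(s)$ has the sign of $s$, flow always runs from higher to lower potential.

All potentials are nonnegative. Otherwise, the set $\{\pi<0\}$ would be nonempty and disjoint from layer $T$. It would have at least one boundary edge, and every boundary edge would carry positive flow into it. This is impossible, because its net outflow is $0$ or $1$.

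Similarly, for $\alpha>0$, every boundary edge of $\{\pi>\alpha\}$ carries flow outward. Hence

$$\sum_{e\text{ on the boundary of }\{\pi>\alpha\}}|x_e^\circ|\le1.\tag{A7}$$

In particular, $|x_e^\circ|\le1$ on every edge. Following correct edges from any node $v$ of layer $t-1$ to the last layer now gives

$$0\le\pi(v)\le2\mu\sum_{s\ge t}\beta_s\le\beta_t/10 .$$

Thus both endpoints of an edge $e\in E_t$ have potential in $[0,\beta_t/10]$, and $|p_e'(x_e^\circ)|\le\beta_t/10$. It follows that $x_e^\circ>-2\delta$ on every edge and $x_e^\circ<2\delta$ on every wrong edge. By (A6), $x_{e_T}^\circ\ge\frac34$.

Integrating (A7) over $0<\alpha<\beta_t/10$ gives

$$\mu\beta_t\|(x^\circ)^{(t)}\|^2\le\sum_{e\in E_t}|x_e^\circ|\,|p_e'(x_e^\circ)|\le\beta_t/10 .$$

So $\|(x^\circ)^{(t)}\|^2\le\kappa/10\le T$ for every $t$. Therefore $P=P^\circ$ near $x^\circ$, and strong convexity of $P$ implies $w^*=x^\circ$.

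Now let $x$ be an $\varepsilon$-solution. By strong convexity and (A5),

$$\frac{\mu\beta_T}2\big\|x^{(T)}-(w^*)^{(T)}\big\|^2\le\varepsilon R\le\frac{3\varepsilon\kappa}{40}.$$

We have $\beta_T\ge e^{-40T/\kappa}\ge\varepsilon^{1/6}$ and $\varepsilon\kappa^2\le\varepsilon^{1/3}$. The squared distance is therefore at most $\frac3{20}\varepsilon^{1/6}<\frac1{16}$. Hence $x_{e_T}>\frac12$ and $\|x^{(T)}\|^2\le5T$, so $x$ reads $v_{T-1}$. □

### Appendix A.6. Proof of Lemma 6

Put $p=\lfloor b/2\rfloor+1$ and $S=\lfloor(T-1)/32\rfloor$, so that $pS\ge bT/128$. Treat the output as one more query. After padding, we may assume that the algorithm makes $S$ phases of $p$ queries each.

Let $A_s$ be the event that no query in the first $s$ phases reads a path node $v_t$ with $t\ge32s$. The event $A_0$ always holds. On $A_S$, the output does not read $v_{T-1}$. It therefore suffices to bound $\Pr(A_s\setminus A_{s+1})$ for each $s<S$.

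Fix $s$ and a set $J$ of at most $b/2$ types. Let $F_{s,J}$ be the event that:

- $A_s$ holds;
- the first $p-1$ queries of phase $s+1$ have types in $J$;
- some query of phase $s+1$ reads a path node $v_t$ with $t\ge32(s+1)$.

The event $A_s\setminus A_{s+1}$ is contained in the union of the $F_{s,J}$ over at most $2^M$ sets $J$.

To bound $\Pr(F_{s,J})$, we generate the secrets in two stages. First draw a table $\tau$ of independent uniform secrets. Then construct $\sigma$ layer by layer. In layers $t<32s$, set $\sigma=\tau$. In each later layer $t<T$, the node $v_t$ is already determined by the earlier layers of $\sigma$. Copy $\tau$ at every other node of that layer, and draw $\sigma_{v_t}$ uniformly from the symbols that agree with $\tau_{v_t}$ on all shares in $J$.

Conditionally on the earlier layers, this resampling preserves the uniform product distribution on layer $t$. So $\sigma$ has the required distribution.

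Compare the runs of the algorithm on $\sigma$ and on $\tau$. On $F_{s,J}$, they use the same query points through phase $s+1$. This follows by induction on the queries from Lemma 4. In the first $s$ phases, no resampled node is read. The next $p-1$ answers involve only shares in $J$, which agree at every node. These answers determine the last query of the phase.

Now condition on $\tau$. Phase $s+1$ of the run on $\tau$ reads a fixed set of at most $pN^7$ nodes. For $t\ge32(s+1)$, the node $v_t$ is the string

$$(\sigma_{v_{t-32}},\dots,\sigma_{v_{t-1}}).$$

All 32 of these symbols were resampled. By (S2), each takes any specified value with probability at most $N^{-1/2}$, conditionally on $\tau$ and the preceding symbols. Thus $v_t$ equals any specified node with probability at most $N^{-16}$, and

$$\Pr(F_{s,J})\le pN^7N^{-16}.$$

By (14), we have $S\le N$, $p\le N$ and $2^M\le N^6$. A union bound over $s$ and $J$ gives

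$$\Pr(A_S\text{ fails})\le S\,2^M\,p\,N^{-9}\le1/N .$$

This proves the lemma. □
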